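# The Possible Feasibility Curves of Reward Calibration: A Continuous *g*-Theorem for Random Convex Hulls

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward calibration reweights $n$ samples from a generative model so that $m$ statistics take prescribed means. It is feasible when the target lies in the convex hull of the sampled statistics. The probability $p_n$ of this event is known exactly under symmetry, and in general halfspace depth locates its median only up to a factor of order $m$. We determine which curves $n\mapsto p_n$ are possible. For every base model and almost every target, the whole curve is an explicit transform of one nonincreasing function. Conversely, every such function gives a limit of curves of explicit bounded models. This yields the optimal bounds on feasibility from the depth and from a pilot run. We also show that the smallest residual of ridge-regularized calibration is distributed, for all $n>m$, as a fixed monotone function of two uniform order statistics. The same holds for the value of any i.i.d. quasiconvex minimax problem. Finally, we identify all limit laws of the feasibility time for rare targets.

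## 1 INTRODUCTION

A generative model $P_0$ is calibrated to a statistic $T:\mathcal X\to\mathbb R^m$ and a target $\mu$ by solving

$$\min_{Q\ll P_0}\ \mathrm{KL}(Q\|P_0)\quad\text{s.t.}\quad \mathbb E_Q[T(X)]=\mu. \tag{1}$$

Reward calibration (Smith et al., 2025) replaces $P_0$ by the empirical measure of $n$ samples. Saravanan and Salla (2026) study the probability $p_n$ that the resulting problem is feasible, using two results. The median sample size $N$ satisfies $\frac12\le\alpha N\le 3m+1$, where $\alpha$ is the halfspace depth of $\mu$ (Hayakawa et al., 2023). Under symmetry, Wendel's (1962) formula gives a sharp transition at $n\approx2m$.

These results leave open what a feasibility curve looks like in general. Must it have a sharp transition? Exactly how much does the depth reveal? What does the success rate at one budget imply at another? We answer these questions by classifying the curves.

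The closest earlier work is by Wagner and Welzl (2001). They express $p_n$ through a continuous analogue of the $h$-vector of a polytope, and prove that Wendel's curve is the largest among laws with a density. Wagner (2003) adds the analogue of the generalized lower bound theorem. These are linear necessary conditions, and they do not characterize the curves. Other results treat particular classes, such as symmetric subgaussian entries (Tikhomirov, 2023) or convex bodies (Pafis, 2026). We use the correspondence of Wagner and Welzl together with the nonlinear part of the $g$-theorem (Stanley, 1980). Our models are inspired by the polytopes of Billera and Lee (1981).

**Contributions.** (i) We classify the feasibility curves in every dimension up to closure, and show that the closure cannot be omitted. (ii) We derive optimal bounds from the depth and from one point of the curve. (iii) We classify, up to closure, the laws of random minimax values, which include the smallest ridge residual. (iv) We determine all limiting transitions, both for rare targets and in high dimension.

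## 2 SETUP: FEASIBILITY CURVES

Throughout, $m\ge2$. Let $X_1,X_2,\dots$ be i.i.d. from $P_0$ and put $Z_i:=T(X_i)-\mu$. The empirical version of (1) minimizes $\sum_iw_i\log(nw_i)$ over the polytope

$$\mathcal W:=\Big\{w\in\mathbb R^n_{\ge0}:\ \sum_iw_i=1,\ \sum_iw_iZ_i=0\Big\}. \tag{2}$$

The feasibility time, feasibility curve and depth are

$$\tau:=\min\{n:0\in\mathrm{conv}\{Z_1,\dots,Z_n\}\},\qquad p_n:=\mathbb P(\tau\le n),\qquad \alpha:=\inf_{u\ne0}\mathbb P(u^\top Z\ge0).$$

Call the target *generic* if $p_m=0$. The hull of $m$ points has zero volume. By Fubini's theorem, Lebesgue-almost every target is therefore generic for every $P_0$ and $T$, including discrete statistics.

We write $U_{j:n}$ for the $j$th smallest of $n$ independent uniform variables on $(0,1)$, and $\Gamma_j$ for the $j$th arrival time of a unit-rate Poisson process.

## 3 FEASIBILITY THEORY: A CLASSIFICATION

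A *profile* is a nonincreasing function $a:(0,\frac12)\to[0,\frac12]$. For $n\ge m$ define

$$\gamma_a(y):=y^{m-1}-(y-a(y))_+^{m-1},\qquad K_n(y):=m\binom nm\big[(1-y)^{n-m}-y^{n-m}\big],$$

$$P_a(n):=\int_0^{1/2}\gamma_a(y)K_n(y)\,dy. \tag{3}$$

Let $\alpha_a:=\inf\{y:a(y)<y\}$, with $\alpha_a:=\frac12$ if this set is empty.

**Theorem 1 (Classification of feasibility curves).**

*(a) For every base model and generic target there is a profile $a$ such that $p_n=P_a(n)$ for all $n\ge m$. The function $\min\{a(y),y\}$ is unique almost everywhere.*

*(b) Given a profile $a$, let $t,\varepsilon,\xi$ be independent and uniform on $(0,\frac12)$, on $\{\pm1\}$ and on the unit ball of $\mathbb R^m$. As $\kappa\to\infty$, the feasibility curve of*

$$Z:=\big(\varepsilon,\ \varepsilon t,\ \dots,\ \varepsilon t^{m-2},\ \varepsilon e^{-\kappa t}-e^{-\kappa a(t)}\big)+e^{-\kappa}\xi \tag{4}$$

*converges pointwise to $P_a$.*

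*(c) In (a) the depth equals $\alpha_a$. In (b) it converges to $\alpha_a$.*

*Consequently, the pointwise limits of feasibility curves of generic targets are exactly the curves $P_a$.*

Thus a continuous non-strict inequality between $\alpha$ and finitely many $p_n$ holds for all generic targets if and only if it holds for all profiles.

Formula (3) has a probabilistic reading:

$$P_a(n)=\mathbb P\big(U_{m:n}<\tfrac12,\ U_{1:n}<a(U_{m:n})\big)-e_n,\qquad 0\le e_n\le\binom{n-1}{m-1}2^{-n}, \tag{5}$$

where $e_n$ comes from the term $y^{n-m}$. Up to this correction, hull membership in $\mathbb R^m$ has the probability of a monotone event in two order statistics. The profile $a\equiv\frac12$ gives Wendel's curve $W_n=\mathbb P(\mathrm{Bin}(n-1,\frac12)\ge m)$.

Two families are extremal. For $\beta\in[0,\frac12]$, the *slow* curve $S_\beta$ has profile $a\equiv\beta$. The *fast* curve $F_\beta$ has profile $a(y)=\beta\,\mathbf 1\{y<\beta\}$.

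**Proposition 1 (Exact attainment).**

*(a) Suppose that on some open interval, $0<a(y)<y$ and $a(y)+cy$ is nonincreasing for some $c>0$. Then for every $k$, some bounded law with a density has $p_n=P_a(n)$ for all $m\le n\le k$.*

*(b) If $m\ge6$ is even and $0<\beta<\frac12$, no law on $\mathbb R^m$ has feasibility curve $S_\beta$.*

Part (a) applies to $(1-\delta)a(y)+\delta(\frac12-y)$ for every profile $a$ and $\delta\in(0,1)$. Part (b) marks a difference from the discrete $g$-theorem, in which every admissible vector is attained. Proofs are in Appendix B.

## 4 OPTIMAL FINITE-SAMPLE GUARANTEES

**Corollary 1 (What depth determines).** *For a generic target of depth $\alpha$ and every $n>m$,*

$$F_\alpha(n)\ \le\ p_n\ \le\ S_\alpha(n)=W_n-\int_\alpha^{1/2}(y-\alpha)^{m-1}K_n(y)\,dy. \tag{6}$$

*Each bound is approached, for all $n$ at once, by laws whose depth tends to $\alpha$.*

The lower bound needs only the known linear conditions (Wagner, 2003; see also Leroux, 2023) and is included for comparison. The upper bound uses the monotonicity of the profile. It sharpens both $p_n\le W_n$ and $p_n\le1-(1-\alpha)^n$. For $n=m+1$ it gives the optimal upper bound on simplicial depth in terms of halfspace depth:

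$$p_{m+1}\le2^{-m}\big[1-(1-2\alpha)^{m+1}\big].$$

**Corollary 2 (What a pilot run determines).** *Fix a generic target and $k>m$. There are unique $\beta,\beta'\in[0,\frac12]$ with $S_\beta(k)=p_k=F_{\beta'}(k)$, and*

$$S_\beta(n)\le p_n\le F_{\beta'}(n)\qquad\text{for all }n\ge k. \tag{7}$$

*The inequalities are reversed for $m<n\le k$. Both bounding curves are limits of feasibility curves.*

For generic targets, this is the optimal form of the comparison between sample sizes in Hayakawa et al. (2023, Theorem 8). Proofs are in Appendix C.

## 5 THE LAW OF THE REGULARIZED RESIDUAL

When $\mathcal W$ is empty, Saravanan and Salla (2026) propose a ridge estimator $\hat\eta_\lambda$. Its constraint mismatch is $\|\lambda\hat\eta_\lambda\|$, and its weights minimize the empirical KL divergence plus $1/(2\lambda)$ times the squared mismatch. That divergence lies in $[0,\log n]$, so

$$\rho_n^2\le\|\lambda\hat\eta_\lambda\|^2\le\rho_n^2+2\lambda\log n,\qquad \rho_n:=\mathrm{dist}\big(0,\mathrm{conv}\{Z_1,\dots,Z_n\}\big).$$

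The smallest residual is a minimax value, since $-\rho_n=\min_{\|u\|\le1}\max_{i\le n}u^\top Z_i$. The next theorem describes all such values.

**Theorem 2 (Two order statistics suffice).** *Let $d\ge1$, and let $f_1,f_2,\dots:\mathbb R^d\to[-\infty,\infty]$ be i.i.d. random quasiconvex functions. Assume that $V_n:=\inf_x\max_{i\le n}f_i(x)$ is measurable. There is a function $\Psi:(0,1)^2\to[-\infty,\infty]$, nonincreasing in each argument, such that*

$$V_n\overset{d}{=}\Psi(U_{1:n},U_{d+1:n})\qquad\text{for every }n\ge d+1. \tag{8}$$

*Conversely, for every such $\Psi$ there is a sequence of these problems whose values converge in law to the right side of (8), for every $n\ge d+1$.*

This extends the quantile representation of a sample maximum as a function of $U_{1:n}$. It applies, for example, to Chebyshev regression, smallest enclosing balls and minimax scenario programs. For scenario programs, Campi and Garatti (2008) bound the violation probability by a single order statistic.

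At one fixed level of $V_n$, Theorem 2 is a continuous counterpart of Kalai's (1984, 1986) characterization of the face numbers of nerves of convex sets. The proof couples all levels.

**Corollary 3.** *For every base model and every target, $\rho_n\overset{d}{=}\Phi(U_{1:n},U_{m+1:n})$ for all $n>m$, where $\Phi$ is nondecreasing in each argument and does not depend on $n$.*

Proofs are in Appendix D.

## 6 ALL PHASE TRANSITIONS

For rare targets the classification needs no genericity assumption. A *gauge* is a function $\phi:\{0<x\le y\}\to(0,\infty)$ that is nondecreasing in each argument and satisfies $\phi(cx,cy)=c\,\phi(x,y)$ for $c>0$.

**Theorem 3 (Rare targets).** *Fix $m$. Let $\tau_j$ be the feasibility times of arbitrary laws on $\mathbb R^m$, and let $s_j\to\infty$. If $\tau_j/s_j$ converges in law to a variable with values in $(0,\infty)$, then that variable has the law of*

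$$\phi(\Gamma_1,\Gamma_m)$$

*for a unique gauge $\phi$. Every gauge arises in this way from bounded laws with densities.*

As $\alpha\to0$, the slow and fast curves correspond to $\tau\approx\Gamma_1/\alpha$ and $\tau\approx\Gamma_m/\alpha$. By Corollary 1, the extreme limit points of $\alpha N$ over generic targets are therefore $\log2$ and the median of $\Gamma_m$. The rule $N\asymp m/\alpha$ describes one end of this range.

**Corollary 4 (High dimension).** *Along generic targets with $m\to\infty$, the possible limits of $x\mapsto p_{\lfloor xm\rfloor}$ are, outside a countable set of $x$, exactly*

$$\mathbf 1\{x>2\}\,\big(1-e^{-x\,c(x)}\big),\qquad c:(2,\infty)\to[0,\infty]\ \text{nondecreasing}.$$

*If $c=\infty$ on $(x_0,\infty)$, the depths can be kept at least $1/x_0-o(1)$.*

Wendel's transition is the case $c\equiv\infty$. Even at constant depth, feasibility may rise gradually or through any number of partial jumps. Proofs are in Appendix E.

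## 7 DISCUSSION, LIMITATIONS, AND CONCLUSION

**Practical guidance.** Repeated feasibility tests at a pilot budget $k$ estimate $p_k$. Corollary 2 turns this number into the best model-free prediction at any other budget. In the rare-target limit, a success rate $q$ at budget $k$ guarantees $1-(1-q)^r$ at budget $rk$ for $r\ge1$. A better guarantee requires further information about the model.

**Limitations and open directions.** Theorem 1 describes the closure of the set of curves. Proposition 1 does not decide exactly which infinite curves are attained. For nongeneric targets we classify only the rare-target limits. The representation (8) is an identity in law for each $n$, and its converse concerns general minimax problems, not residuals alone. Computing the profile of a given generative model is a separate problem.

**Conclusion.** Up to closure, the only restriction on a generic feasibility curve is that its profile be nonincreasing. Wendel's formula is the largest profile, and the depth is the point where the profile crosses the diagonal. Corollary 4 shows that this restriction is a finite-dimensional form of the increasing-failure-rate-average property of Birnbaum et al. (1966).

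## A Additional notation and preliminaries

Polynomial rings and homology are over $\mathbb R$. The Hilbert function of a graded ring lists the dimensions of its graded pieces. We use three published results.

**The $g$-theorem, necessity (Stanley, 1980).** Let a simple $D$-polytope have $f_k$ faces of dimension $k$, and define $h_i$ by $f_k=\sum_i\binom ikh_i$. Then $h_i=h_{D-i}$. The numbers $g_0=1$ and $g_j=h_j-h_{j-1}$, $1\le j\le D/2$, form the Hilbert function of a graded quotient of a polynomial ring in $f_{D-1}-D-1$ variables.

**Macaulay's theorem (Macaulay, 1927).** Let $J$ be a homogeneous ideal. In each degree $j$, take the $\dim J_j$ lexicographically largest monomials. Together they span an ideal $J^{\rm lex}$.

**Hochster's formula (Miller and Sturmfels, 2005, Corollary 1.40).** For a simplicial complex $\Delta$ on $\{1,\dots,M\}$, let $J_\Delta$ be generated by the monomials $\prod_{l\notin I}x_l$, $I\in\Delta$. Its $i$th Betti number is $\sum_{I\in\Delta}\dim\tilde H_{i-1}(\mathrm{link}_\Delta I)$.

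We also use Helly's selection theorem for monotone functions and the strong law for bounded U-statistics.

**Lemma 1 (Hilbert functions give profiles).** *Let $H_j$ be the Hilbert function of $\mathbb R[x_1,\dots,x_m]/J$, and let $M\ge1$. There is a nonincreasing $a:(0,1)\to[0,1]$ such that*

$$(m-1)!\,M^{1-m}H_{\lfloor yM\rfloor}=\gamma_a(y)+O(1/M),$$

*where the constant depends only on $m$. Enlarging $J$ does not increase $a$.*

*Proof.* Let $c_j$ be the least exponent of $x_1$ in a degree-$j$ monomial of $J^{\rm lex}$, with $c_j=\infty$ if there is none. Multiplication by $x_2$ shows that $c_{j+1}\le c_j$. Enlarging $J$ does not increase $c_j$.

In degree $j$, the ideal $J^{\rm lex}$ contains every monomial whose $x_1$-exponent exceeds $c_j$, and none whose exponent is below $c_j$. Counting monomials gives

$$(m-1)!\,H_j=j^{m-1}-(j-c_j)_+^{m-1}+O\big((j+1)^{m-2}\big).$$

Take $a(y)=\min\{1,c_{\lfloor yM\rfloor}/M\}$. ∎

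## B Proofs for Section 3 (Classification)

### B.1 Proof of Theorem 1(a)

**Step 1 (finite configurations).** Call a set of points *feasible* if its hull contains $0$. A boundary point of a finite hull in $\mathbb R^m$ lies in the hull of at most $m$ of the points. Since $p_m=0$, almost surely $0$ is on the boundary of no finite sample hull.

Fix such a realization for which, for every $n$, the fraction of feasible $n$-subsets of $Z_1,\dots,Z_M$ tends to $p_n$ as $M\to\infty$. For each $M$, perturb the points slightly so that any $m$ are linearly independent and the feasible subsets are unchanged. Let $b_n$ count the feasible $n$-subsets.

**Step 2 (the weight polytope).** Suppose the polytope (2) of these $M$ points is nonempty. Every element has at least $m+1$ positive coordinates, so every vertex has exactly $m+1$. Hence it is a simple polytope of dimension $D=M-m-1$ with at most $M$ facets.

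The map $I\mapsto\{w\in\mathcal W:\mathrm{supp}\,w\subseteq I\}$ is then a bijection from feasible $n$-subsets to faces of dimension $n-m-1$. For $n>m$, the $g$-theorem gives

$$b_n=\sum_{j\le D/2}g_j\sum_{i=j}^{D-j}\binom{i}{n-m-1}=\sum_{j\le D/2}g_j\left[\binom{M-m-j}{n-m}-\binom{j}{n-m}\right]. \tag{9}$$

Here $g$ is a Hilbert function in at most $M-D-1=m$ variables. If the polytope is empty, (9) holds with $g=0$, which comes from the unit ideal.

**Step 3 (the limit).** Let $a_M$ be the function from Lemma 1, restricted to $(0,\frac12)$ and truncated at $\frac12$. Truncation does not change $\gamma_{a_M}$ on this interval. Dividing (9) by $\binom Mn$ gives

$$b_n\Big/\binom Mn=P_{a_M}(n)+O(1/M)$$

for each fixed $n$. A subsequence of $a_M$ converges pointwise to a profile $a$. Dominated convergence gives $p_n=P_a(n)$ for $n>m$, and both sides vanish for $n=m$. The same selection argument shows that the set of curves $P_a$ is closed.

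**Step 4 (uniqueness).** Extend $\gamma_a$ to $(0,1)$ by $\gamma_a(1-y)=-\gamma_a(y)$. By (3), the curve determines $\int_0^1\gamma_a(y)(1-y)^r\,dy$ for all integers $r\ge0$. These moments determine $\gamma_a$, and hence $\min\{a(y),y\}$, almost everywhere. ∎

### B.2 Proof of Theorem 1(b)

Fix $n$ samples $(t_i,\varepsilon_i,\xi_i)$. Almost surely the $t_i$ are distinct and $t_i\ne a(t_j)$ for $i\ne j$. A *chain* is a set of $m$ samples whose signs alternate when they are ordered by $t$.

**Step 1 (the first $m-1$ coordinates).** Any $m-1$ of the vectors $(1,t_i,\dots,t_i^{m-2})$ are independent. Any $m$ of them satisfy a unique linear relation up to scale, and its coefficients alternate in sign.

Consider the polytope of probability weights that annihilate the first $m-1$ coordinates of (4). For large $\kappa$, it has exactly one vertex for each chain. The weights $w_i$ on a chain converge to positive limits. The sample is feasible exactly when the weighted last coordinate vanishes somewhere on this polytope.

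**Step 2 (the last coordinate).** At the vertex of a chain $t_1<\dots<t_m$, the weighted last coordinate is

$$\sum_iw_i\varepsilon_ie^{-\kappa t_i}-\sum_iw_ie^{-\kappa a(t_i)}+O(e^{-\kappa}).$$

The first sum is asymptotic to $w_1\varepsilon_1e^{-\kappa t_1}$, which dominates the error. The second sum is of exact order $e^{-\kappa a(t_m)}$.

Call the chain *good* if $\varepsilon_1=+1$ and $t_1<a(t_m)$. For large $\kappa$, the displayed value is positive for good chains and negative for all others. Therefore

$$\lim_{\kappa\to\infty}p_n=\mathbb P(\text{a good chain exists})-\mathbb P(\text{chains exist and all are good}). \tag{10}$$

The argument is unchanged if $a$ in (4) is replaced by profiles $a_\kappa$ converging uniformly to $a$.

**Step 3 (the two probabilities).** The law of $(t,\varepsilon)$ is Lebesgue measure on two copies of $(0,\frac12)$.

Form the greedy chain by taking the first $+$, then the next $-$, and so on. It is coordinatewise smallest among chains starting with $+$. Thus a good chain exists exactly when the greedy chain exists and is good. Its locations have density $\frac{n!}{(n-m)!}(1-t_m)^{n-m}$, because the other samples must avoid one specified sign at each location below $t_m$.

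If chains exist and all are good, the sign sequence has exactly $m$ runs and starts with $+$. Given this pattern, the last elements of the runs form the coordinatewise largest chain, and all chains are good exactly when this one is. Its locations have density $\frac{n!}{(n-m)!}t_m^{n-m}$, because every other sample must lie below $t_m$ and carry a specified sign.

Finally, the set $\{0<t_1<\dots<t_{m-1}<y,\ t_1<a(y)\}$ has volume $\gamma_a(y)/(m-1)!$. Integrating over $y=t_m$ shows that (10) equals $P_a(n)$. ∎

### B.3 Proof of Theorem 1(c)

Every law satisfies

$$(1-\alpha)^n\le1-p_n\le\binom nm(1-\alpha)^{n-m}. \tag{11}$$

For the left inequality, note that a sample avoiding a closed halfspace through $0$ is infeasible. The right inequality follows from the nearest-point argument used by Hayakawa et al. (2023). In an infeasible sample, the point $u$ of the hull nearest to $0$ is determined by some $m$ samples. All the others satisfy $u^\top Z_i>0$, which has probability at most $1-\alpha$ for each.

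On the other hand,

$$1-P_a(n)=1-W_n+\int_{\alpha_a}^{1/2}(y-a(y))^{m-1}K_n(y)\,dy.$$

The integrand is positive for $n>m$, and $(1-W_n)^{1/n}\to\frac12$. Hence $(1-P_a(n))^{1/n}\to1-\alpha_a$. Comparison with (11) gives $\alpha=\alpha_a$ in (a).

By (11), the convergence $(1-p_n)^{1/n}\to1-\alpha$ is uniform over laws with $\alpha\le\frac12$. Pointwise convergence of curves therefore implies convergence of depths, which gives the claim for (b). ∎

### B.4 Proof of Proposition 1(a)

Choose a basis $K_{n_1},\dots,K_{n_r}$ of the span of $K_{m+1},\dots,K_k$. By Theorem 1(a), it suffices to match $p_{n_1},\dots,p_{n_r}$.

The functions $(m-1)(y-a(y))^{m-2}K_{n_i}(y)$ are linearly independent on the given interval. Choose a dual family $\chi_1,\dots,\chi_r$ of $C^1$ functions compactly supported in that interval. For small $v\in\mathbb R^r$, the function $a_v=a+\sum_jv_j\chi_j$ is a profile, and

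$$G(v):=\big(P_{a_v}(n_i)-P_a(n_i)\big)_{i\le r}=v+o(\|v\|).$$

Fix a small $\delta$ such that $\|G(v)-v\|\le\delta/2$ on the ball $\|v\|\le\delta$.

Define $G_\kappa$ in the same way, with the curve of (4) for $a_v$ in place of $P_{a_v}$. It is continuous in $v$, because $0$ is almost surely not on the boundary of the sample hull. By the remark after (10), $G_\kappa(v_\kappa)\to G(v)$ whenever $v_\kappa\to v$. So $G_\kappa\to G$ uniformly on the ball.

For large $\kappa$, the map $v\mapsto v-G_\kappa(v)$ sends the ball to itself. Brouwer's theorem gives a zero of $G_\kappa$. ∎

### B.5 Proof of Proposition 1(b)

Suppose $Z$ has curve $S_\beta$. Then $p_m=0$, the depth is $\beta$, and (5) gives

$$1-p_n=(1-\beta)^n+O(n^m2^{-n}). \tag{12}$$

For $u\ne0$ put $H_u=\{z:u^\top z>0\}$ and $L(u)=\mathbb P(Z\in H_u)$. Let $\mathcal D=\{u:L(u)<\frac12\}$.

**Step 1 (rigidity).** A sample avoiding $H_u$ is almost surely infeasible, since otherwise $0$ would be on the boundary of its hull. So (12) gives $L\ge\beta$. Since $L$ is lower semicontinuous and $\inf L\le\beta$, some $u_0$ has $L(u_0)=\beta$.

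For $u\in\mathcal D$,

$$1-p_n\ge(1-\beta)^n+(1-L(u))^n-\mathbb P(Z\notin H_{u_0}\cup H_u)^n.$$

Comparison with (12) forces $\mathbb P(Z\in H_{u_0}\setminus H_u)=0$.

If $H_{u_0}\cap u^\perp$ had positive probability for some $u\neq0$, then neither $u$ nor $-u$ would be in $\mathcal D$. This contradicts $L(u)+L(-u)<1$. Hence the closed convex cone generated by the support of $Z$ conditioned on $H_{u_0}$ has an interior point $e$. The set $\mathcal D$ lies in its dual cone.

**Step 2 (an affine chart).** Identify $\{u:u^\top e=1\}$ with $\mathbb R^d$, $d=m-1$, taking the origin on the ray of $u_0$. The trace $\mathcal D'$ of $\mathcal D$ is bounded and contains $0$. Let $h$ be its support function.

The set $-\mathcal D$ misses the chart, and $L(u)+L(-u)=1$ for almost every $u$. Thus $\psi:=\frac12-L$ vanishes almost everywhere off $\mathcal D'$. It is positive on a nonempty open set, because $\mathbb P(u^\top Z\ge0)$ is upper semicontinuous with infimum $\beta$.

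Values of $Z$ parallel to $e$ contribute a constant to $L$. For any other value, $\{u:Z\in H_u\}$ is a halfspace $\{x:\theta^\top x>s\}$ of the chart, with $\|\theta\|=1$. Let $\nu$ be the resulting subprobability law of $(\theta,s)$. By Step 1,

$$s\ge0\quad\text{or}\quad s\le-h(-\theta)\qquad\nu\text{-almost everywhere}. \tag{13}$$

Let $\sigma$ be $\nu$ minus its image under $(\theta,s)\mapsto(-\theta,-s)$.

**Step 3 (Radon inversion).** For a Schwartz vector field $\varphi$, the divergence theorem gives

$$\int\psi\,\mathrm{div}\,\varphi=\int\Big(\int_{\theta^\top x=s}\theta^\top\varphi\Big)\,d\nu.$$

Take $\varphi(x)=\int e^{i\zeta^\top x}g(\zeta)\,d\zeta$, where $g(r\theta)=\theta\chi(\theta)\omega(r)$ for $r>0$. Here $\chi$ is real and smooth, and $\omega\in C_c^\infty(0,\infty)$. Write $\hat\psi(\zeta)=\int e^{i\zeta^\top x}\psi(x)\,dx$. Since $\omega$ is arbitrary, for $r>0$ we get

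$$\int e^{irs}\chi(\theta)\,d\sigma=i(2\pi)^{1-d}r^d\int\chi(\theta)\hat\psi(r\theta)\,d\theta. \tag{14}$$

As $d$ is odd, conjugation extends (14) to $r<0$.

Let $R\psi(\theta,s)$ be the integral of $\psi$ over $\{\theta^\top x=s\}$. By (14), the $s$-marginal of $\chi\sigma$ is a constant multiple of the distribution $\partial_s^d\int\chi(\theta)R\psi(\theta,s)\,d\theta$. Localizing $\chi$ shows that $\sigma$ is supported on

$$\Sigma=\{(\theta,s):-h(-\theta)\le s\le h(\theta)\}.$$

Since $d\ge5$, the measure $\sigma$ also annihilates $\chi(\theta)s^j$ for $j\le3$. By approximation this holds for all continuous $\chi$.

**Step 4 (contradiction).** The cubic $\pi(\theta,s)=s\,(h(\theta)-s)(h(-\theta)+s)$ is odd under $(\theta,s)\mapsto(-\theta,-s)$. Hence $0=\int_\Sigma\pi\,d\sigma=2\int_\Sigma\pi\,d\nu$. By (13), $\pi\ge0$ holds $\nu$-almost everywhere on $\Sigma$. So $\sigma$ is carried by the three graphs on which $\pi$ vanishes.

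Testing successively against $\chi(\theta)s(s+h(-\theta))$, $\chi(\theta)s(s-h(\theta))$ and $\chi(\theta)$ gives $\sigma=0$. Then (14) gives $\hat\psi=0$, contradicting Step 2. ∎

## C Proofs for Section 4 (Finite-sample guarantees)

### C.1 Proof of Corollary 1

By Theorem 1(c), $a(y)\ge y$ for $y<\alpha$ and $0\le a(y)\le\alpha$ for $y>\alpha$. Thus $\gamma_a$ lies between the corresponding functions for $F_\alpha$ and $S_\alpha$. Since $K_n\ge0$, (6) follows. Theorem 1(b) and (c) give sharpness. ∎

### C.2 Proof of Corollary 2

Both $S_\beta(k)$ and $F_\beta(k)$ increase continuously and strictly from $0$ to $W_k$. This gives $\beta$ and $\beta'$.

With $x=1-2y$, the kernel $K_n$ is a positive multiple of $\sum_{j\text{ odd}}\binom{n-m}{j}x^j$. For $n\ge k$, the ratio $\binom{k-m}{j}/\binom{n-m}{j}$ is nonincreasing in $j\le n-m$. Hence $K_n/K_k$ is nonincreasing in $y$.

Let $\delta(y)$ be $\gamma_a(y)$ minus the corresponding function for $S_\beta$. Since $a$ is nonincreasing, there is a $y_0$ with $\delta\ge0$ below it and $\delta\le0$ above it. Let $c$ be the value of $K_n/K_k$ at $y_0$, taken as a limit at an endpoint. Since $\int\delta K_k=0$,

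$$p_n-S_\beta(n)=\int_0^{1/2}\delta\,K_k\,(K_n/K_k-c)\,dy\ge0.$$

For $F_{\beta'}$, the analogous difference is nonpositive below $\beta'$ and nonnegative above it, which gives the upper bound. For $n\le k$ the monotonicity of $K_n/K_k$ is reversed. Theorem 1(b) gives the last assertion. ∎

## D Proofs for Section 5 (Regularized residual)

### D.1 Proof of the representation (8)

In this subsection put $m=d+1$.

**Step 1 (nerves).** Fix $f_1,\dots,f_M$ and a rational $v$. Let $\Delta_v$ be the nerve of the convex sets $\{f_i<v\}$, including the empty face. A nonempty set $I$ is a face exactly when $\inf_x\max_{i\in I}f_i(x)<v$.

Every link of $\Delta_v$ is again a nerve of convex sets in $\mathbb R^d$. These sets may be replaced by polytopes without changing the nerve. By the nerve theorem, the links have no homology in degrees at least $d$.

We translate this into algebra, as in Kalai and Meshulam (2006). By Hochster's formula, the ring $\mathbb R[x_1,\dots,x_M]/J_{\Delta_v}$ is zero or has projective dimension at most $m$. In the latter case, the Auslander–Buchsbaum formula shows that $M-m$ generic linear forms are a regular sequence on it.

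There are finitely many distinct $\Delta_v$, so one choice of forms works for all $v$. Dividing by these forms gives ideals $\bar J_v$ in $m$ variables that increase with $v$.

**Step 2 (counting).** Let $H_j$ be the Hilbert function of the quotient by $\bar J_v$, and let $b_n$ count the non-faces of $\Delta_v$ of size $n$. A monomial lies outside $J_{\Delta_v}$ exactly when the complement of its support is a non-face. Comparing Hilbert series gives

$$\sum_jH_jt^j=\sum_nb_n\,t^{M-n}(1-t)^{n-m}.$$

The terms with $n<m$ are divisible by $t^{M-m+1}$. The others are polynomials of degree at most $M-m$, so their sum is $\sum_{j\le M-m}H_jt^j$. Expanding $t^j=t^j(t+(1-t))^{M-m-j}$ yields

$$b_n=\sum_{j\le M-m}H_j\binom{M-m-j}{n-m},\qquad n\ge m.$$

**Step 3 (the limit).** Fix a realization for which $b_n/\binom Mn\to\mathbb P(V_n\ge v)$ for all $n$ and all rational $v$. Apply Lemma 1 and pass to a diagonal subsequence. We obtain functions $a_v:(0,1)\to[0,1]$, with $a_v(y)$ nonincreasing in both $v$ and $y$, such that

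$$\mathbb P(V_n\ge v)=m\binom nm\int_0^1\gamma_{a_v}(y)(1-y)^{n-m}dy=\mathbb P\big(U_{1:n}<a_v(U_{m:n})\big). \tag{15}$$

Set $\Psi(x,y)=\sup\{v\in\mathbb Q:x<a_v(y)\}$. This function is nonincreasing in each argument, and

$$\{\Psi>v\}\subseteq\{x<a_v(y)\}\subseteq\{\Psi\ge v\}.$$

So (15) implies (8). Corollary 3 follows by taking $f_i(u)=u^\top Z_i$ on the unit ball and $+\infty$ outside it. ∎

### D.2 Proof of the converse

Identify $\mathbb R^d$ with the polynomials $q$ of degree less than $d$. For $t$ uniform on $(0,1)$, define

$$f(q)=\sup\big\{\Psi(x,t):x\in(0,1),\ e^{-\kappa x}\le|e^{-\kappa t}-q(t)|\big\},\qquad\sup\emptyset=-\infty.$$

This is a nondecreasing function of an absolute residual, so it is quasiconvex. By Helly's intersection theorem, $V_n$ is the largest value of a subproblem on $d+1$ samples.

For samples $t_1<\dots<t_{d+1}$, the attainable residual vectors form a hyperplane $\sum_ic_ir_i=\sum_ic_ie^{-\kappa t_i}$. The coefficients $c_i$ are nonzero and do not depend on $\kappa$. Hence some residual is always at least a constant times $e^{-\kappa t_1}$ in absolute value. Conversely, the first $d$ residuals can be made zero, with the last of order $e^{-\kappa t_1}$.

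The value of the subproblem therefore lies between $\Psi(t_1+o(1),t_{d+1})$ and $\Psi(t_1-o(1),t_{d+1})$. A coordinatewise monotone function is continuous almost everywhere, so the value tends to $\Psi(t_1,t_{d+1})$ almost surely. The largest limit comes from the $d+1$ smallest samples. ∎

## E Proofs for Section 6 (Phase transitions)

### E.1 Proof of Theorem 3

**Step 1 (adding one point).** For any law, put $q_n(z)=\mathbb P(0\in\mathrm{conv}\{z,Z_1,\dots,Z_n\})$. Then $q_n(z)\ge p_n$ and $\mathbb E\,q_n(Z)=p_{n+1}$. By telescoping, some $z$ satisfies

$$\sum_n\big(q_n(z)-p_n\big)\le1. \tag{16}$$

If $z\ne0$, the enlarged sample is feasible exactly when $\inf_{u^\top z=-1}\max_iu^\top Z_i\ge0$. This is a minimax problem in dimension $m-1$. By (15) at $v=0$,

$$q_n(z)=\mathbb P\big(U_{1:n}<a(U_{m:n})\big),\qquad n\ge m,$$

for a nonincreasing $a:(0,1)\to[0,1]$. If $z=0$, take $a\equiv1$.

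**Step 2 (rescaling).** Let $a_j$ be this function for the $j$th law. Along a subsequence, $s_ja_j(y/s_j)$ converges pointwise to a nonincreasing $A:(0,\infty)\to[0,\infty]$.

For $n=\lfloor ts_j\rfloor$, the pair $s_j(U_{1:n},U_{m:n})$ converges in total variation to $(\Gamma_1,\Gamma_m)/t$, by Scheffé's lemma. The graph of $A$ is null, so

$$q_n\to\mathbb P\big(\Gamma_1/t<A(\Gamma_m/t)\big).$$

By (16), $\int|q_{\lfloor ts_j\rfloor}-p_{\lfloor ts_j\rfloor}|\,dt\le1/s_j$. The limit of $\tau_j/s_j$ therefore has the law of $\phi(\Gamma_1,\Gamma_m)$, where

$$\phi(x,y)=\inf\{t>0:x/t<A(y/t)\}.$$

This function is monotone and homogeneous. It is finite and positive almost everywhere, and hence everywhere.

**Step 3 (uniqueness).** The limit equals $\Gamma_m\,\phi(B,1)$, where $B=\Gamma_1/\Gamma_m$ is independent of $\Gamma_m$. The characteristic function of $\log\Gamma_m$ has no zeros, so the law of $\phi(B,1)$ is determined.

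The function $\phi(b,1)$ is nondecreasing. It is continuous because $\phi(b,1)/b=\phi(1,1/b)$ is nonincreasing. Since $B$ has a positive density on $(0,1)$, the law of $\phi(B,1)$ determines $\phi$.

**Step 4 (existence).** Given a gauge, put $A(y)=\infty$ if $\phi(y,y)<1$. Otherwise put $A(y)=\sup\{x\le y:\phi(x,y)<1\}$, with $\sup\emptyset=0$. Then $A$ is nonincreasing.

For the profiles $a_j(y)=\min\{\frac12,A(jy)/j\}$, formula (5) and the convergence in Step 2 give

$$P_{a_j}(\lfloor tj\rfloor)\to\mathbb P\big(\phi(\Gamma_1,\Gamma_m)<t\big).$$

By Theorem 1(b), choose laws whose curves are within $1/j$ of $P_{a_j}(n)$ for all $n\le j^2$. ∎

### E.2 Proof of Corollary 4

Let $a_m$ be the profiles. Along a subsequence, $m\,a_m(1/x)$ converges pointwise to a nondecreasing $c(x)\in[0,\infty]$.

For $x\le1$ the probability is zero. For $x>1$, put $n=\lfloor xm\rfloor$ and $U=U_{m:n}$. Then (5) reads

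$$p_n=\mathbb E\Big[\mathbf 1\{U<\tfrac12\}\Big(1-\big(1-a_m(U)/U\big)_+^{m-1}\Big)\Big]+O(n^{-1/2}).$$

Since $U\to1/x$ in probability, the limit is $0$ for $x<2$. At each continuity point $x>2$ of $c$, it is $1-e^{-xc(x)}$.

Conversely, given $c$, take $a_m(y)=\min\{\frac12,c(1/y)/m\}$. By Theorem 1(b) and (c), choose a law that matches $\alpha_{a_m}$, and $P_{a_m}(n)$ for all $n\le m^2$, to within $1/m$. If $c=\infty$ on $(x_0,\infty)$, then $\alpha_{a_m}\ge1/x_0$. ∎
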